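# On Kernelized Bandits with Percentile Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelized bandits in which the realized cost may exceed a threshold in at most an $\alpha$ fraction of the $T$ rounds, as in a requirement on 95th percentile latency. The mean reward and the quantiles of the cost lie in reproducing kernel Hilbert spaces (RKHSs). The cost distribution is unknown and depends on the action. It may have gaps, atoms and heavy tails, provided that it does not concentrate at the threshold. In this model the violation probability need not belong to the RKHS, so results for soft constraints do not apply.

We determine the minimax regret up to logarithmic factors, jointly in the horizon, the percentile, the Slater gap and the concentration at the threshold. Our algorithm meets the constraint exactly with high probability. Its dependence on $T$ is that of the unconstrained problem: $\widetilde O(\sqrt T)$ for squared exponential kernels and $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ for Matérn kernels. The main tool is a multilevel estimator that turns smoothness of quantiles into accurate tail probabilities, with no lower bound on the density. We also show that the numerical costs are needed. Any method that sees only whether each round was a violation can exceed the budget by $\Omega(T^{(d+2)/(d+4)})$, even for the squared exponential kernel.

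## 1 Introduction

In a kernelized bandit, a learner maximizes an unknown function in an RKHS from noisy evaluations. For the standard kernels, the optimal regret is known up to logarithmic factors (Valko et al., 2013; Scarlett et al., 2017). Zhou and Ji (2022) added a *soft* constraint. Each action has an unknown mean cost $g(x)$, also in an RKHS, and $\sum_t g(x_t)$ must be kept small. Their primal-dual algorithm competes with the best feasible distribution over actions.

**Motivations.** The first application that Zhou and Ji give is cloud configuration, where at most 5% of jobs may exceed a latency threshold. This is a constraint on a percentile of the realized costs, and a bound on their mean does not enforce it.

One can apply a soft-constraint algorithm to the violation indicators. Its guarantee then requires the violation probability $p(x)$ to lie in the RKHS, which can fail in the simplest cases. If the cost is $x+\xi$ with i.i.d. noise $\xi$ of bounded density, then $p$ can be any nondecreasing Lipschitz function with values in $[0,1]$.

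A natural assumption is that the *quantiles* of the cost are smooth in the action. This covers additive noise with any law, and it lets the shape of the distribution change with the action. However, the usual theory of quantile regression needs a density bounded away from zero. That condition fails in the tail and between the modes of a latency distribution. This leads to our question:

> *If only the quantiles of the cost are smooth, what is the price of meeting a percentile constraint?*

**Contributions.**

- We give an algorithm that has at most $\alpha T$ violations with high probability (Theorem 3.5). For Matérn kernels of smoothness $\nu$ (reward) and $\tilde\nu$ (cost), its regret against the best feasible distribution is
$$
\widetilde O\left(T^{\frac{\nu+d}{2\nu+d}}+\frac{\sqrt{\alpha T}}{\delta}\Big(\frac{L^2T}{\alpha}\Big)^{\frac{d}{4\tilde\nu+2d}}\right).
$$
Here $\delta$ is the Slater gap and $L$ bounds the concentration of the cost at the threshold. For squared exponential (SE), linear and polynomial kernels, the regret is $\widetilde O(\sqrt{\alpha T}/\delta)$.
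- We prove a matching lower bound in $T,\alpha,\delta$ and $L$ for Matérn and SE kernels (Theorem 4.1). For SE, linear and polynomial cost kernels, we also remove the concentration assumption by moving the benchmark's threshold a polynomially small distance (Corollary 4.2).
- We show that learning from violation indicators is polynomially worse for SE kernels and for Matérn kernels with $\nu>2$, whatever the exploration strategy (Theorem 5.1).

The technical core is Theorem 3.4. It shows that $p$ can be learned with as few samples as a smooth function, although it need not be smooth.

### 1.1 Related Work

Cumulative constraints on mean costs were studied by Agrawal and Devanur (2014) for finitely many arms, by X. Liu et al. (2021) for linear models, and by Zhou and Ji (2022) for kernels. We take the optimistic linear program from the first of these works, and the tightening of the budget from the other two. Safe bandits instead constrain every round, either in the mean (Amani et al., 2020) or in the realized cost (Dragazis and Pacchiano, 2026).

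Quantiles and other risk criteria have been studied for finitely many arms (Cassel et al., 2018; Howard and Ramdas, 2022), where no information has to pass between actions. With kernels, Picheny et al. (2022) optimize a quantile, and Dey et al. (2026) study risk-sensitive objectives. Inatsu et al. (2022) treat chance constraints whose randomness comes from an explicit environmental input. To our knowledge, no earlier work gives minimax rates for a percentile of the pooled costs in the model considered here.

Our model is that of linear and kernel quantile regression (Koenker and Bassett, 1978; Takeuchi et al., 2006). Uniform guarantees for it, such as those of Belloni et al. (2019), assume a density bounded above and below. Removing the lower bound is similar in spirit to removing the worst-case slope of the link from the leading term in logistic bandits (Faury et al., 2020). Here, however, the link is unknown and depends on the action.

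The proof uses several known ideas:

- learners that either predict or ask for data (Li et al., 2008);
- accuracy levels (Auer, 2002);
- local polynomial models (Y. Liu et al., 2021);
- smoothed quantile functions (Parzen, 1979);
- the telescoping sum of multilevel Monte Carlo (Giles, 2008).

The new step is to telescope over the *roots* of smoothed quantile functions, and to learn each increment across actions through linear relations.

## 2 Problem Formulation and Preliminaries

In round $t\le T$, the learner chooses $x_t\in\mathcal X=[0,1]^d$. It observes a reward and a cost $c_t$, drawn afresh from a law that depends only on $x_t$. The reward has mean $f(x_t)$ and is $1$-sub-Gaussian. Write $P_x$ for the law of the cost at $x$, and set
$$
q_u(x):=\inf\{y:P_x(c\le y)\ge u\},\qquad p(x):=P_x(c>0).
$$

**Learning Problem.** Given $\alpha\in(0,1)$, define
$$
N(T):=\sum_{t=1}^T\mathbf 1\{c_t>0\},\qquad \mathcal R_+(T):=T\cdot\mathrm{OPT}-\sum_{t=1}^Tf(x_t),
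$$
where $\mathrm{OPT}:=\sup\{\mathbb E_\pi f:\mathbb E_\pi p\le\alpha\}$ and $\pi$ ranges over distributions on $\mathcal X$. This is the stronger of the two benchmarks of Zhou and Ji. We seek small regret subject to $N(T)\le\alpha T$.

The kernels $k$ and $\tilde k$ are Hölder continuous and bounded by one.

**Assumption 1 (Slater's condition).** Some $\pi_0$ satisfies $\mathbb E_{\pi_0}p\le\alpha-\delta$, where $\delta>0$.

**Assumption 2 (Smooth quantiles).** We have $\|f\|_k\le1$. For each $u\in(0,1)$, the function $q_u$ is a constant plus a function of $\tilde k$-norm at most one.

**Assumption 3 (Margin and tails).** There are known $K,L\in[1,T^{C_0}]$ such that, for all $x$ and all $y\ge0$,
$$
P_x(|c|\le y)\le Ly,\qquad P_x(|c|>K)\le T^{-4}.
$$

Assumption 2 holds for $c=g(x)+\xi$ with $\|g\|_{\tilde k}\le1$ and any noise law. A norm bound $G$ reduces to this case by rescaling the costs, which replaces $L$ by $LG$. The tail condition allows any polynomial decay, including Cauchy noise.

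The kernels enter our bounds through one number each.

**Definition 2.1.** A kernel has *exponent* $a\ge0$ if there is a constant $C$ with the following property. For every $h\in(0,1)$, the domain splits into at most $Ch^{-a}$ cells. Each cell carries a linear space of functions that contains the constants and has dimension at most $C\log^C(2/h)$. On each cell, every function of norm at most one is uniformly within $h$ of this space.

The Matérn-$\nu$ kernel has exponent $d/\nu$. SE, linear and polynomial kernels have exponent $0$ (Appendix A). Let $a$ and $\tilde a$ be the exponents of $k$ and $\tilde k$, and put
$$
\gamma:=T^{a/(2+a)},\qquad \tilde\gamma:=(L^2T/\alpha)^{\tilde a/(2+\tilde a)}.
$$
For these kernels, $\gamma$ and $\tilde\gamma$ agree up to logarithms with the usual information gains at horizons $T$ and $L^2T/\alpha$.

**Conventions.** The notation $\widetilde O$ hides constants and powers of $\log T$ that depend only on $d$, the kernels and $C_0$. We take $T$ larger than a constant of the same kind, and write $\Lambda:=\lceil\log T\rceil$.

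The algorithm runs on a finite grid of size polynomial in $T$. On each cell of the grid, $\varphi(x)$ lists the values at $x$ of a basis of the approximating space that is orthonormal for counting measure. Thus $\|\varphi(x)\|\le1$, and polynomially bounded functions have polynomially bounded coefficients. We only use accuracies $h\ge e^{-\Lambda^2}$. After padding with zeros, $\varphi$ therefore has a fixed dimension $D=\widetilde O(1)$.

**Certifiers.** A *certifier* in dimension $n$ is a matrix $W$, initially $H^{-2}I$ with $H:=e^{\Lambda^2}$. It *accepts* a vector $v$ if $v^\top W^{-1}v\le1$. *Inserting* $v$ replaces $W$ by $W+vv^\top$. The next lemma is the standard elliptical potential argument.

**Lemma 2.2.** Let $\|\theta\|\le H$ and $A:=4\Lambda\sqrt n$. Suppose that every inserted $v$ is not accepted at the time of insertion, and satisfies $\|v\|\le H$ and $|\langle v,\theta\rangle|\le1$. Then there are fewer than $A^2$ insertions, and every accepted $v$ satisfies $|\langle v,\theta\rangle|\le A$.

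*Proof.* Each insertion at least doubles $\det W$. After $i$ insertions, $2^i\le(1+iH^4/n)^n$. Since $\log_2(1+y)\le1+y/2$, this gives $i\le n(8\log_2H+2)\le A^2-1$. Hence $\theta^\top W\theta\le1+i\le A^2$, and Cauchy–Schwarz gives the second claim. ∎

## 3 A Framework for Percentile-Constrained Kernelized Bandits

We first reduce the problem, on a finite action set, to two estimation tasks. We then solve each task.

An *oracle* is a procedure with an internal state. When queried at $x$, it either gives an answer or requests a stated number of fresh observations at $x$. A request may be ignored. The state changes only when a request is filled.

**Definition 3.1.** An oracle is an *$\varepsilon$-oracle with budget $n$* if the following holds with probability at least $1-T^{-2}$, in any interaction with at most $T$ observations. The filled requests, together with any one further request, have total size at most $n$. Moreover, every answer is correct in the following sense.

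- For $f$, the answer $\bar f(x)$ satisfies $0\le\bar f(x)-f(x)\le2\varepsilon$.
- For $p$, the answer $\underline p(x)\ge0$ satisfies $0\le p(x)-\underline p(x)\le\varepsilon\sqrt{\underline p(x)+\alpha}+\varepsilon^2$.

**Algorithm.** For each $\diamond\in\{f,p\}$, we use oracles of accuracies $2^{-1},\dots,2^{-\ell_\diamond}$, where $\ell_\diamond\le\Lambda$. Let $n_{\diamond,\ell}$ be their budgets, and define
$$
\Gamma_\diamond:=\Lambda^2+T4^{-\ell_\diamond}+\sum_{\ell=1}^{\ell_\diamond}4^{1-\ell}n_{\diamond,\ell},\qquad \lambda:=7\sqrt{\alpha\Gamma_p/T}.
$$

> **Algorithm 1.** Repeat until $T$ rounds have been played.
>
> 1. For each $x$ and $\diamond$, query the oracles from coarse to fine, stopping at the first request. Keep the last answer, $\bar f(x)$ or $\underline p(x)$, and call its accuracy $w_\diamond(x)$. If there is no answer, use $\bar f(x)=1$ or $\underline p(x)=0$, with $w_\diamond(x)=1$.
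> 2. Maximize $\mathbb E_\pi\bar f$ subject to $\mathbb E_\pi\underline p\le\alpha-\lambda$. Take a solution $\pi$ with at most two atoms, or any point mass if there is no solution.
> 3. Choose the *target* $(x^\circ,\diamond^\circ)$ that maximizes $\pi(x)w_\diamond(x)^2/\Gamma_\diamond$.
> 4. Play independent draws from $\pi$ until the plays of $x^\circ$ fill the target's request. If the target has no request, continue to the horizon.

Step 4 obtains repeated observations at one action while still following the mixture $\pi$.

### 3.1 A Sufficient Condition

**Theorem 3.2.** Suppose that the action set is finite, $|f|\le1$, Assumption 1 holds, and $\lambda\le\delta$. With probability at least $1-1/(2T)$, Algorithm 1 satisfies
$$
N(T)\le\alpha T,\qquad \mathcal R_+(T)\le8\sqrt{T\Gamma_f}+\frac{14}{\delta}\sqrt{\alpha T\Gamma_p}.
$$

The proof is in Section 6. It remains to construct oracles with small budgets.

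### 3.2 Warm Up: An Oracle for the Reward

Both of our oracles guess the answer and express its correctness as a linear relation. They then check whether that relation follows from relations already measured.

**Lemma 3.3.** For $1/T\le\varepsilon\le1$, there is an $\varepsilon$-oracle for $f$ with budget $\widetilde O(\varepsilon^{-2-a})$.

*Proof.* Take $A$ from Lemma 2.2 with $n=D+1$, and let $\rho=\varepsilon/(4A)$. Apply Definition 2.1 with $h=\rho$. On each cell, choose $\theta_f$ with $|f-\langle\theta_f,\varphi\rangle|\le\rho$, put $\theta=(\theta_f,1)$, and keep one certifier.

At $x$, search for $y\in\rho\mathbb Z\cap[-2,2]$ such that $v_y=(\varphi(x),-y)/(3\rho)$ is accepted. If there is one, answer $y+\varepsilon$. Otherwise request $\lceil\Lambda^2/\rho^2\rceil$ rewards, round their mean to the nearest grid value $y$, and insert $v_y$.

With probability at least $1-T^{-2}$, all these means are accurate to within $\rho$. Then every inserted vector has $|\langle v_y,\theta\rangle|\le1$. By Lemma 2.2, each cell has fewer than $A^2$ filled requests, and each accepted $y$ satisfies $|y-f(x)|\le3A\rho+\rho\le\varepsilon$. ∎

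### 3.3 An Oracle for the Violation Probability

**Theorem 3.4.** Let $1/(2T)\le P\le1$ and $T^{-2}\le\eta\le P$. Under Assumptions 2 and 3, there is an oracle with the following guarantee, provided that it is queried only at actions with $p(x)\le P$. With probability at least $1-5T^{-3}$, all its answers are within $\eta$ of $p(x)$, and its budget is
$$
\widetilde O\left((L/\eta)^{\tilde a}\,P/\eta^2\right).
$$

Estimating $p$ at a single action already takes about $P/\eta^2$ samples. When $\tilde a=0$, all actions together cost only logarithmically more.

**Proof Sketch of Theorem 3.4.** The number $1-p(x)$ is the level at which $u\mapsto q_u(x)$ changes sign. An action with low density at level $u$ says little about $q_u$ at other actions. The informative actions therefore depend on the level, and treating the levels separately costs about $\eta^{-3}$ samples when $P=1$.

We instead smooth $u\mapsto q_u(x)$ at scales $s_j=P2^{-j}$, and let $\zeta_j(x)$ be the root at scale $s_j$. These roots approach $1-p(x)$. Their increments have two useful properties.

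First, $\zeta_j-\zeta_{j-1}$ can be measured at one action from $\widetilde O(s_j/\eta^2)$ samples. The sampling errors of the two roots are nearly equal, so they cancel.

Second, among actions whose roots lie in a common window of length about $s_j$, the increment is determined by linear relations in $\widetilde O(1)$ unknowns per cell. There are $\widetilde O(P/s_j)$ windows, so each scale costs $\widetilde O(P/\eta^2)$ samples per cell. Section 7 gives the full proof.

We can now state the main result.

**Theorem 3.5.** Let Assumptions 1–3 hold, and suppose that $\delta\ge C\Lambda^C\sqrt{\alpha\tilde\gamma/T}$ for a sufficiently large constant $C$. With the oracles constructed below, Algorithm 1 satisfies, with probability at least $1-1/T$,
$$
N(T)\le\alpha T\qquad\text{and}\qquad \mathcal R_+(T)=\widetilde O\left(\sqrt{T\gamma}+\frac{\sqrt{\alpha T\tilde\gamma}}{\delta}\right).
$$

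The condition on $\delta$ excludes only the range where the regret bound is linear up to logarithms. The algorithm does not need to know $\delta$.

*Proof.* Since $\delta\le\alpha$, the hypothesis implies $\alpha\ge\delta\ge2/T$.

*Discretization.* Choose a grid of polynomial size such that rounding changes $f$ by at most $1/T$ and every $q_u$ by at most $1/(LT)$. Rounding can change the sign of $q_u(x)$ only when $|q_u(x)|\le1/(LT)$. By Assumption 3, it changes $p$ by at most $1/T$. The grid therefore has Slater gap at least $\delta/2$.

Take any feasible $\pi$, mix it with $\pi_0$ at weight $1/(\delta T)$, and round. The result is feasible on the grid. Thus OPT falls by at most $3/(\delta T)$.

*An $\varepsilon$-oracle for $p$.* For each dyadic $P$, keep one oracle from Theorem 3.4 with $\eta=\varepsilon\sqrt P/8$. Given $x$, start at $P=1$ and maintain the invariant $p(x)\le P$ as follows.

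1. If $P\le\varepsilon^2$, answer $0$.
2. Otherwise query the oracle for $P$, passing on any request. An answer $\hat p$ has error at most $\eta\le P/8$.
3. If $\hat p\le3P/8$ and $P>\alpha$, halve $P$ and repeat. Otherwise answer $\underline p=[\hat p-\eta]_+$.

In the last case, either $\underline p\ge P/4$ or $P\le\alpha$. Hence $p-\underline p\le2\eta\le\varepsilon\sqrt{\underline p+\alpha}$. Since $P>\alpha/2$ throughout, the budget is $\widetilde O\big((L/(\varepsilon\sqrt\alpha))^{\tilde a}\varepsilon^{-2}\big)$.

*Choice of levels.* Take the smallest $\ell_f$ and $\ell_p$ with $T4^{-\ell_f}\le\gamma$ and $T4^{-\ell_p}\le\tilde\gamma$. We have $(T/\gamma)^{a/2}=\gamma$ and $(L^2T/(\alpha\tilde\gamma))^{\tilde a/2}=\tilde\gamma$. Therefore $\Gamma_f=\widetilde O(\gamma)$ and $\Gamma_p=\widetilde O(\tilde\gamma)$. Theorem 3.2 completes the proof. ∎

**Remark 3.6 (Computational complexity).** For fixed $d$ and the kernels listed in Section 2, the running time is polynomial in $T$. The powers of $\log T$ in the regret bound are large, and we have not optimized them.

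## 4 Optimality and a Further Improvement

Theorem 3.5 implies $\mathbb EN(T)\le\alpha T+1$. Even under this weaker requirement, its regret bound cannot be improved.

**Theorem 4.1.** Let each of $k$ and $\tilde k$ be Matérn or SE. There is a constant $c>0$ with the following property. Suppose that $\alpha\le1/4$ and $c^{-1}\sqrt{\alpha\tilde\gamma/T}\le\delta\le c\alpha$. If an algorithm has $\mathbb EN(T)\le\alpha T+1$ on every instance satisfying Assumptions 1–3, then on one such instance
$$
\mathbb E\mathcal R_+(T)\ge c\left(\sqrt{T\gamma}+\frac{\sqrt{\alpha T\tilde\gamma}}{\delta}\right).
$$

The proof is in Appendix B. In particular, polynomial dependence on $L$ is necessary for Matérn cost kernels. When $\tilde a=0$, any polynomially large $L$ costs only logarithmic factors. This lets us drop the margin condition.

**Corollary 4.2.** Let $\tilde a=0$, and let $\Delta=T^{-C_1}$ for any fixed $C_1>0$. Omit the first inequality of Assumption 3. In OPT and in Assumption 1, replace $p(x)$ by $P_x(c>-\Delta)$. Then the guarantee of Theorem 3.5 is attainable with $\tilde\gamma=1$ and constants that also depend on $C_1$. Here $N(T)$ still counts the rounds with $c_t>0$.

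*Proof.* Choose a grid $\mathcal X_T$ of polynomial size such that rounding changes $f$ by at most $1/T$ and every quantile by at most $\Delta/2$. Draw $y_0$ uniformly from $[-\Delta/2,0]$.

Fix $x$. By the Vitali covering lemma, the thresholds $y_0$ for which $P_x(|c-y_0|\le y)>Ly$ for some $y>0$ have Lebesgue measure at most $10/L$. Take $L=20T^2|\mathcal X_T|/\Delta$. With probability at least $1-T^{-2}$, the costs $c-y_0$ then satisfy the margin condition on the whole grid.

Run the algorithm on this grid with these costs. Every round with $c_t>0$ also has $c_t>y_0$. Conversely, the probability of exceeding $y_0$ at the rounding of $x$ is at most $P_x(c>-\Delta)$. So rounding preserves feasibility and the Slater gap, and the proof of Theorem 3.5 applies. ∎

## 5 Discussion on an Alternative Method

The direct way to use a soft-constraint algorithm is to give it the cost $\mathbf 1\{c_t>0\}-\alpha$. The next theorem shows that this discards essential information, even when the noise is additive, i.i.d. and has a known law.

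**Theorem 5.1.** Fix $\alpha\in(0,1)$, and let $k=\tilde k$ be Matérn or SE with $k(x,x)=1$. Consider an algorithm that observes only the rewards and the indicators $\mathbf 1\{c_t>0\}$. There is an instance satisfying Assumptions 1–3, with $L=1$ and $\delta=\Theta(T^{-2/(d+4)})$, on which
$$
\mathbb EN(T)\ge\alpha T+\Omega\big(T^{(d+2)/(d+4)}\big).
$$

The proof is in Appendix C. For the SE kernel, or a Matérn kernel with $\nu>2$, this value of $\delta$ satisfies the hypothesis of Theorem 3.5 for large $T$. On the same instances, Algorithm 1 therefore stays within the budget with high probability.

## 6 Proof of Theorem 3.2

A subscript $t$ marks the objects in use in round $t$, and $\mathbb E_t$ denotes expectation given the past. We work on the event that all oracles are correct and within budget.

**Widths.** Let
$$
Y_t:=\mathbf 1\{x_t=x_t^\circ\}\,w_{\diamond_t^\circ,t}(x_t^\circ)^2/\Gamma_{\diamond_t^\circ}\in[0,\Lambda^{-2}].
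$$
A play of the target either serves a request at some level $\ell$, with squared width $4^{1-\ell}$, or has squared width $4^{-\ell_\diamond}$. By the definition of $\Gamma_\diamond$, we have $\sum_tY_t\le2$.

Also $\mathbb E_te^{-\Lambda^2Y_t}\le e^{-\Lambda^2\mathbb E_tY_t/2}$. Markov's inequality for the corresponding supermartingale gives $\sum_t\mathbb E_tY_t\le2\sum_tY_t+1\le5$, except with probability $e^{-\Lambda^2/2}$. Since $\pi_t$ has at most two atoms, the choice of target implies
$$
\sum_t\mathbb E_{\pi_t}w_{\diamond,t}^2\le2\Gamma_\diamond\sum_t\mathbb E_tY_t\le10\Gamma_\diamond,\qquad\diamond\in\{f,p\}.\tag{1}
$$

**Regret.** Put $S=\sqrt{\alpha T\Gamma_p}$, so that $\lambda T=7S$. As in Claim 1 of Zhou and Ji (2022), mix an optimal distribution with $\pi_0$ at weight $\lambda/\delta$. The mixture is feasible in Step 2, so $\mathbb E_{\pi_t}\bar f_t\ge\mathrm{OPT}-2\lambda/\delta$. By (1) and Cauchy–Schwarz,
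$$
\sum_t(\mathrm{OPT}-\mathbb E_{\pi_t}f)\le14S/\delta+2\sqrt{10T\Gamma_f}.
$$
By the Azuma–Hoeffding inequality, $\sum_t(\mathbb E_{\pi_t}f-f(x_t))\le\Lambda\sqrt T\le\sqrt{T\Gamma_f}$, except with probability $e^{-\Lambda^2/2}$. This proves the regret bound.

**Constraint violation.** Since $\mathbb E_{\pi_t}\underline p_t\le\alpha-\lambda$, Definition 3.1 and Cauchy–Schwarz give
$$
\mathbb E_{\pi_t}p\le\alpha-\lambda+\sqrt{2\alpha\,\mathbb E_{\pi_t}w_{p,t}^2}+\mathbb E_{\pi_t}w_{p,t}^2.
$$
The inequalities $\lambda\le\delta\le\alpha$ imply $\Gamma_p\le S/7$. Summing over $t$ and using (1),
$$
\sum_t\mathbb E_{\pi_t}p\le\alpha T-7S+\sqrt{20}\,S+10S/7\le\alpha T-S.
$$
The indicator $\mathbf 1\{c_t>0\}$ has conditional mean $\mathbb E_{\pi_t}p$, and its conditional variance is no larger. By Freedman's inequality, the last display and $N(T)>\alpha T$ hold together with probability at most $e^{-S^2/(3\alpha T)}\le e^{-\Lambda^2/3}$.

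The total failure probability is at most $2\Lambda T^{-2}+3e^{-\Lambda^2/3}\le1/(2T)$. ∎

## 7 Proof of Theorem 3.4

**Normalization.** Multiply the costs and $K$ by $L$. The margin constant is now one, and each quantile is a constant plus a function of norm at most $L$.

Redefine $q_u:=-K$ for all real $u\le2T^{-4}$, and $q_u:=K$ for all real $u\ge1-2T^{-4}$. The function $u\mapsto q_u$ is then nondecreasing on $\mathbb R$ and bounded by $K$. Except with probability $4T^{-3}$, all observed costs equal $q_U$ for independent uniform variables $U$.

Fix $x$ and suppress it from the notation. Let $z$ be the projection of $1-p(x)$ onto $[2T^{-4},1-2T^{-4}]$. Then $z\in[1-P,1]$, and
$$
\operatorname{sign}(u-z)\,q_u\ge\min\{1,|u-z|\}\qquad(u\in\mathbb R).\tag{2}
$$
For the redefined levels, this holds because $K\ge1$. For any other level, the closed interval between $0$ and $q_u$ has probability at least $|u-z|$. By the margin condition, that probability is at most $|q_u|$.

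**Parameters.** Let $r=100\Lambda^2$, and take $A$ from Lemma 2.2 with $n=2rD+1$. Set
$$
J=\lceil\log_2(4\Lambda P/\eta)\rceil,\qquad s_j=P2^{-j},\qquad\kappa=A\Lambda^2,
$$
$$
\rho=s_J\kappa^{-10},\qquad\tau=\kappa^4\rho,\qquad n_j=\lceil\Lambda^3s_j/\rho^2\rceil.
$$
Thus $J=O(\Lambda)$, $\kappa=\widetilde O(1)$ and $1/\rho=\widetilde O(1/\eta)$. We repeatedly use that $Ke^{-\Lambda^2/2}$ is smaller than any fixed power of $1/T$.

For $0\le j\le J$ and a standard Gaussian $Z$, define
$$
Q_j(u):=\mathbb E\,q_{u+s_jZ}.
$$
This function is smooth and strictly increasing from $-K$ to $K$. Let $\zeta_j$ be its root, and let $\beta_j=Q_j'(\zeta_j)$. We also set $Q_{-1}(u)=u-1$, so that $\zeta_{-1}=\beta_{-1}=1$.

### 7.1 Smoothed Quantiles

**Lemma 7.1.** For $0\le j\le J$, the following hold.

- (a) $|Q_j^{(m)}|\le K\sqrt{m!}\,s_j^{-m}$ for all $m\ge0$.
- (b) $|\zeta_j-z|\le\Lambda s_j$.
- (c) $1/8\le\beta_j\le K/s_j$.
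- (d) $|Q_j''|\le(\Lambda/s_j)(Q_j'+1/8)$.
- (e) If $|v|\le3\tau$, then $Q_j'(\zeta_j+v)\ge1/16$ and $|Q_j(\zeta_j+v)/\beta_j-v|\le\rho$.

*Proof.* Drop the index $j$.

(a) We have $Q^{(m)}(u)=s^{-m}\mathbb E[\mathrm{He}_m(Z)q_{u+sZ}]$, and the Hermite polynomial $\mathrm{He}_m(Z)$ has second moment $m!$.

(b) By (2), $Q(z+\Lambda s)\ge s/2-K\,\mathbb P(Z\le-\Lambda)>0$. The other side is symmetric.

(c) Let $\mu$ be the Stieltjes measure of $q$, which has mass $2K$. Let $\phi$ and $\Phi$ be the Gaussian density and distribution function. Then
$$
Q'(u)=s^{-1}\int\phi\big((v-u)/s\big)\,d\mu(v).\tag{3}
$$
The variable $X=q_{\zeta+sZ}$ has mean zero. Let $X'$ be an independent copy, and write $w=(v-\zeta)/s$. Then
$$
\mathbb E|X|\le\mathbb E|X-X'|=\int2\Phi(w)(1-\Phi(w))\,d\mu(v)\le\int e^{-w^2/2}\,d\mu(v)=\sqrt{2\pi}\,s\beta.
$$
By (2), $\mathbb E|X|\ge s\,\mathbb P(|\zeta-z+sZ|\ge s)\ge s\,\mathbb P(|Z|\ge1)>0.317s$. Hence $\beta\ge1/8$. The upper bound follows from (a).

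(d) Differentiate (3), and split the integral at $|v-u|=\Lambda s$. The inner part is at most $\Lambda Q'(u)/s$ in absolute value. The outer part is at most $2K\Lambda\phi(\Lambda)/s^2\le\Lambda/(8s)$.

(e) By (c) and (d), the function $\log(Q'+\beta)$ is $(\Lambda/s)$-Lipschitz. So $|Q'(\zeta+v)/\beta-1|\le4\Lambda|v|/s\le1/2$ for $|v|\le3\tau$. Integration gives an error of at most $18\Lambda\tau^2/s\le18\Lambda\rho/\kappa^2\le\rho$. ∎

Call a pair $(u,b)$ *$j$-close* if $|u-\zeta_j|\le\kappa^2\rho$ and $|\beta_j/b-1|\le\kappa^{-2}$. By part (e), every such pair satisfies
$$
|Q_j(u)/b-(u-\zeta_j)|\le3\rho.\tag{4}
$$
This also holds for $j=-1$.

### 7.2 Measuring One Increment

Take $n=n_j$ costs at $x$, clipped to $[-K,K]$. For $0<v<1$, let $\hat q_v$ be their $\lceil nv\rceil$-th order statistic. Extend $\hat q$ by $-K$ on the left and by $K$ on the right. Define $\hat Q_i$ and $\hat\zeta_i$ from $\hat q$ as above, with $\hat\zeta_{-1}=1$. Put $\hat\beta_j=\hat Q_j(\hat\zeta_j+\tau)/\tau$.

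**Lemma 7.2.** Suppose $n_j\le T$. With probability at least $1-T^{-4}$,
$$
\big|(\hat\zeta_j-\hat\zeta_{j-1})-(\zeta_j-\zeta_{j-1})\big|\le\rho,\qquad|\hat\beta_j/\beta_j-1|\le2\kappa^{-4}.
$$

*Proof.* We have $\hat q_v=q_{V(v)}$, where $V(v)=U_{(\lceil nv\rceil)}$ on $(0,1)$ and $V(v)=v$ elsewhere. Put $e(v)=V(v)-v$, $U_{(0)}=0$ and $U_{(n+1)}=1$.

Each difference $U_{(i+m)}-U_{(i)}$ has the law of $U_{(m)}$. Apply binomial Chernoff bounds and take a union bound over $i$ and $m$. With probability at least $1-T^{-4}$, every such difference is within $O((\sqrt{m\Lambda}+\Lambda)/n)$ of $m/n$. On this event,
$$
|e(v)-e(v')|=O(\rho/\sqrt\Lambda)\le\rho/8\qquad\text{whenever }|v-v'|\le7\Lambda s_j.\tag{5}
$$

We claim that there is an offset $o$, with $o=0$ when $j=0$, such that
$$
|V(v)-v-o|\le\rho/4\qquad\text{whenever }|v+o-z|\le6\Lambda s_j.\tag{6}
$$
For $j=0$, use (5) with $v'=1$, since $e(1)=0$ and $|1-z|\le s_0$. For $j\ge1$, let $v_0=\sup\{v:V(v)\le z\}$. By (5), the jumps of $V$ are at most $\rho/8$, so $|V(v_0)-z|\le\rho/8$. Take $o=z-v_0$ and use (5) with $v'=v_0$.

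Now let $i\in\{j-1,j\}$ with $i\ge0$, and let $|u-\zeta_i|\le2\tau$. By Lemma 7.1(b), the bound (6) applies to $v=u-o+s_iZ$ whenever $|Z|\le\Lambda$. Since $q$ is monotone, $\hat Q_i(u-o)$ lies between $Q_i(u-\rho/4)$ and $Q_i(u+\rho/4)$, up to an error of $2K\mathbb P(|Z|>\Lambda)\le\rho/64$. As $Q_i'\ge1/16$ in this range,
$$
Q_i(u-\rho/2)\le\hat Q_i(u-o)\le Q_i(u+\rho/2).\tag{7}
$$
Taking $u=\zeta_i\pm\rho/2$ shows that $|\hat\zeta_i+o-\zeta_i|\le\rho/2$. The offset is the same for both scales, which proves the first claim.

Finally, apply (7) at $u=\hat\zeta_j+o+\tau$. With Lemma 7.1(e), this gives $|\hat Q_j(\hat\zeta_j+\tau)/\beta_j-\tau|\le2\rho$, which is the second claim. ∎

### 7.3 Sharing Increments Between Actions

Suppose that $(u_-,b_-)$ is an estimate of $(\zeta_{j-1},\beta_{j-1})$ with $b_-\ge1/10$. A *candidate* at depth $j$ is a pair $(u,b)$ with
$$
u\in\rho\mathbb Z,\qquad|u-u_-|\le4\Lambda s_j,\qquad b\in(1+\kappa^{-4})^{\mathbb Z}\cap[1/10,\,2K/s_j].
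$$
We test a candidate through two residuals:
$$
E_1=\frac{Q_j(u)}b-\frac{Q_{j-1}(u_-)}{b_-},\qquad E_2=\frac{Q_j(u+\tau)}b-\tau.
$$
The first tests the increment, and the second tests the slope. Both are nearly linear in a parameter that many actions share. We use the cells of Definition 2.1 for $\tilde k$, with $h=\rho/(40rL)$.

**Lemma 7.3.** For each depth $j$, cell and integer $i$, there is a vector $\theta\in\mathbb R^{2rD+1}$ with the following property. Whenever $x$ lies in the cell and $\lfloor u_-/s_j\rfloor=i$, each candidate has computable vectors $v_1,v_2$ such that
$$
|10\rho\langle v_1,\theta\rangle-E_1|\le\rho,\qquad|2\kappa\rho\langle v_2,\theta\rangle-E_2|\le\rho.
$$
The norms of $\theta,v_1,v_2$ are at most $H$.

*Proof.* The points $u_-$, $u$ and $u+\tau$ lie in $I=is_j+[-6\Lambda s_j,6\Lambda s_j]$. Let $y_1,\dots,y_r$ be the Chebyshev nodes of $I$, and let $\ell(u)\in\mathbb R^r$ be the vector of Lagrange polynomials. The standard bound on the Lebesgue constant gives $\|\ell(u)\|_1\le r$ on $I$. By Lemma 7.1(a), the interpolation error for $Q_j$ and for $Q_{j-1}$ is at most
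$$
2K(3\Lambda)^r/\sqrt{r!}\le2K2^{-r}\le\rho/40.
$$

On the finite action set, the functions of the form "a constant plus a function of norm at most $L$" form a closed convex set. This set therefore contains each average $x\mapsto Q_j(y_m;x)$. On the cell, that average is within $Lh$ of a linear function of $\varphi(x)$.

Stack the $r$ coefficient vectors into $\theta^{(j)}$. For $u\in I$ and $x$ in the cell,
$$
\big|Q_j(u;x)-\langle\theta^{(j)},\ell(u)\otimes\varphi(x)\rangle\big|\le\rho/40+rLh=\rho/20.
$$
Construct $\theta^{(j-1)}$ in the same way. Set $\theta=(\theta^{(j)},\theta^{(j-1)},1)$ and
$$
v_1=\frac1{10\rho}\left(\frac{\ell(u)\otimes\varphi(x)}b,\ -\frac{\ell(u_-)\otimes\varphi(x)}{b_-},\ 0\right),\qquad v_2=\frac1{2\kappa\rho}\left(\frac{\ell(u+\tau)\otimes\varphi(x)}b,\ 0,\ -\tau\right).
$$
The error bounds follow from $b,b_-\ge1/10$. All three norms are polynomial in $T$, and hence at most $H$. ∎

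The oracle keeps one certifier for each triple $(j,\text{cell},i)$.

> **Algorithm 2.** On a query $x$, set $(u_-,b_-)=(1,1)$. For $j=0,\dots,J$:
>
> 1. Select the certifier indexed by $j$, the cell of $x$, and $\lfloor u_-/s_j\rfloor$.
> 2. If it accepts both vectors of some candidate, replace $(u_-,b_-)$ by the first such candidate.
> 3. Otherwise request $n_j$ costs at $x$, and stop. If the request is filled, round $(u_-+\hat\zeta_j-\hat\zeta_{j-1},\ \hat\beta_j)$ coordinatewise to a candidate. Insert one of its two vectors that is not accepted.
>
> If every depth succeeds, answer $1-u_-$.

In the next two lemmas, assume that $(u_-,b_-)$ is $(j-1)$-close and that $|u_--\zeta_{j-1}|\le\kappa\rho$.

**Lemma 7.4 (Measured relations hold).** On the event of Lemma 7.2, the candidate formed in Step 3 satisfies $|\langle v_1,\theta\rangle|\le1$ and $|\langle v_2,\theta\rangle|\le1$.

*Proof.* By Lemma 7.1, we have $|\zeta_j-\zeta_{j-1}|\le3\Lambda s_j$ and $1/8\le\beta_j\le K/s_j$. So the measured pair lies inside the range of the candidates. After rounding,
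$$
|(u-\zeta_j)-(u_--\zeta_{j-1})|\le2\rho,\qquad|\beta_j/b-1|\le4\kappa^{-4}.
$$
In particular, $(u,b)$ is $j$-close. Applying (4) at both depths gives $|E_1|\le8\rho$. By Lemma 7.1(e),
$$
|E_2|\le|u-\zeta_j|+\rho+4\kappa^{-4}\cdot2\tau\le(\kappa+11)\rho.
$$
Lemma 7.3 now gives both claims. ∎

**Lemma 7.5 (Accepted candidates are accurate).** Suppose that a candidate satisfies $|\langle v_1,\theta\rangle|\le A$ and $|\langle v_2,\theta\rangle|\le A$. Then it is $j$-close, and
$$
|u-\zeta_j|\le|u_--\zeta_{j-1}|+17A\rho.
$$

*Proof.* Lemma 7.3 gives $|E_1|\le11A\rho$ and $|E_2|\le3A\kappa\rho$. By (4) at depth $j-1$, we also have $|Q_j(u)/b|\le(11A+\kappa+3)\rho$. Hence both $|Q_j(u)/b|$ and $|E_2|$ are at most $\kappa^2\rho/10$.

By the mean value theorem, some $u'\in[u,u+\tau]$ satisfies $|Q_j'(u')/b-1|\le\kappa^{-2}/5$. By Lemma 7.1(d), the function $\log(Q_j'+1/8)$ varies by at most $2\tau\Lambda/s_j\le\kappa^{-5}$ on $[u-\tau,u+\tau]$. Since $b\ge1/10$, it follows that $|Q_j'/b-1|\le\kappa^{-2}$ on this whole interval.

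The root $\zeta_j$ is therefore within $\kappa^2\rho/5$ of $u$, and $(u,b)$ is $j$-close. We may now apply (4) at both depths, which gives
$$
|(u-\zeta_j)-(u_--\zeta_{j-1})|\le|E_1|+6\rho\le17A\rho.\qquad∎
$$

The error inherited from the previous depth has coefficient one in Lemma 7.5. This is the reason for testing the increment. Certifying each root separately would multiply the error bound by $A$ at every depth.

*Proof of Theorem 3.4.* At most $T$ requests are filled, each with fresh observations. With probability at least $1-5T^{-3}$, the representation $c=q_U$ and the conclusion of Lemma 7.2 hold for all of them.

On this event, we show by induction over insertions that every certifier meets the hypotheses of Lemma 2.2. Suppose that this holds so far, and consider any query. The initial pair $(1,1)$ is exact. By Lemmas 2.2 and 7.5, the pair accepted at depth $j$ is $j$-close and satisfies
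$$
|u-\zeta_j|\le17A(j+1)\rho\le\kappa\rho.
$$
If the query leads to an insertion, Lemma 7.4 shows that the inserted vector satisfies $|\langle v,\theta\rangle|\le1$. This completes the induction.

**Accuracy.** By Lemma 7.1(b), each answer has error at most $\kappa\rho+\Lambda s_J+2T^{-4}\le\eta$.

**Budget.** A request is made only when every candidate has a vector that is not accepted. So each filled request causes an insertion, and each certifier has fewer than $A^2$ filled requests.

At depth $j$, the point $u_-$ lies within $3\Lambda s_j$ of $[1-P,1]$. Thus only $O(\Lambda P/s_j)$ values of $i$ occur. With $O(h^{-\tilde a})$ cells, the budget is
$$
O\left(\sum_{j=0}^Jh^{-\tilde a}\cdot\frac{\Lambda P}{s_j}\cdot A^2\cdot\frac{\Lambda^3s_j}{\rho^2}\right)=\widetilde O\left((L/\eta)^{\tilde a}P/\eta^2\right).\qquad∎
$$

## 8 Conclusion

When the quantiles of the cost are smooth, a percentile constraint can be met exactly at the minimax rate in $T$ of unconstrained kernelized bandits. No lower bound on the density is needed, and the dependence on the percentile and the Slater gap is optimal up to logarithms. For SE kernels and Matérn kernels with $\nu>2$, violation indicators alone cannot give this guarantee.

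Two questions remain open. One is whether a practical algorithm based on a standard Gaussian process posterior can attain these rates. The other is the optimal dependence on the dimension for linear kernels.

## Appendix A: Exponents of Standard Kernels

Linear and polynomial kernels have finite rank, so they have exponent zero.

For a stationary kernel with spectral density $S$, a function of norm at most one has the form $\int e^{i\omega\cdot x}\psi(\omega)S(\omega)\,d\omega$ with $\int|\psi|^2S\le1$.

For the Matérn kernel, $S(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Use cubes of side $b$, and split the integral at $|\omega|=1/b$. By Cauchy–Schwarz, the high frequencies contribute $O(b^\nu)$. Fix an integer $m>\nu$. The Taylor remainder of order $m$ for the low frequencies is
$$
O\Big(b^m\Big(\int_{|\omega|\le1/b}|\omega|^{2m}S\Big)^{1/2}\Big)=O(b^\nu).
$$
Taking $b\asymp h^{1/\nu}$ gives exponent $d/\nu$.

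For the SE kernel, the Taylor remainder of order $m$ on the whole cube is at most $d^{m/2}(\int|\omega|^{2m}S)^{1/2}/m!\le C^m/\sqrt{m!}$. One cell and degree $O(\log(2/h))$ therefore suffice.

## Appendix B: Proof of Theorem 4.1

It suffices to prove each term separately. With the constant cost $-1$, the constraint is inactive. For the unit RKHS ball on $[0,1]^d$ with standard Gaussian noise, Scarlett et al. (2017, Theorem 2) show that the minimax expected regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$ for Matérn kernels and $\Omega(\sqrt T)$ for SE. This gives the first term.

**Cost laws.** Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes at the endpoints and equals one on $[1/4,3/4]$. Consider a function $g$ whose supremum norm is below a small constant. With probability $1-2\alpha$, let the cost be $-1$. Otherwise let it be
$$
\frac{8\alpha}L\Big(U-\frac12+g(x)\chi(U)\Big),\qquad U\sim\mathrm{Unif}[0,1].
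$$
The expression in parentheses increases from $-1/2$ to $1/2$, with derivative in $[1/2,3/2]$. This has four consequences.

- The violation probability is $p(x)=\alpha(1+2g(x))$.
- The continuous part has density at most $L/2$, so Assumption 3 holds.
- The quantile condition of Assumption 2 holds if $8\alpha g/L$ is a constant plus a function of norm at most one.
- The divergence between the laws with parameter values $g$ and $g'$ is $O(\alpha(g-g')^2)$. Indeed, the densities of the expression in parentheses are bounded below on a common support and are Lipschitz in $g$.

**Instances.** Fix a nonconstant $f$ of norm at most one in both RKHSs, for example a small band-limited function. Write $f=f_0+f_1F$, where $f_0$ and $f_1>0$ are constants and $F$ has range $[-1,1]$.

Let $M=\lceil100\tilde\gamma\rceil$ and $\eta=c_1\sqrt{\alpha\tilde\gamma/T}$, for a small constant $c_1$. Choose points $z_i$ and functions $\psi_i\ge0$, for $i\le M$, with $\psi_i(z_i)\ge1$ and $\sum_i\psi_i\le2$.

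- For Matérn $\tilde k$, take disjoint smooth bumps of width of order $M^{-1/d}$. Their norms are $O(M^{1/\tilde a})$, and $\eta\tilde\gamma^{1/\tilde a}=c_1L$.
- For SE, we have $M=100$. Add $1/(2M)$ to disjoint bumps of height one, and approximate each uniformly to within $1/(2M)$ by an RKHS function. The norms are constants.

In both cases $\eta\|\psi_i\|_{\tilde k}/L=O(c_1)$.

Instance $0$ has $g=\delta F/(2\alpha)$, and instance $i$ has $g=(\delta F-\eta\psi_i)/(2\alpha)$. Choose $c_1$ small, and then $c$ small. All these instances satisfy Assumptions 1–3, and $\eta\le\delta$. On instance $i$,
$$
p=\alpha+\delta F-\eta\psi_i.
$$

**Benchmark.** Put mass $1/4$ on $z_i$, and place the remaining mass so that $\mathbb E_\pi F=\eta/(4\delta)$. This is possible because $F$ has range $[-1,1]$. The resulting $\pi$ is feasible on instance $i$, so $\mathrm{OPT}\ge f_0+f_1\eta/(4\delta)$.

**Learner.** Let $\Psi_i=\sum_t\psi_i(x_t)\in[0,2T]$. The requirement $\mathbb E_iN(T)\le\alpha T+1$ gives $\delta\,\mathbb E_i\sum_tF(x_t)\le\eta\,\mathbb E_i\Psi_i+1$. Hence
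$$
\mathbb E_i\mathcal R_+(T)\ge\frac{f_1}\delta\Big(\frac{\eta T}4-\eta\,\mathbb E_i\Psi_i-1\Big).
$$
Choose $i$ with $\mathbb E_0\Psi_i\le2T/M$. By the chain rule, the divergence of the history under instance $0$ from the history under instance $i$ is $O(\eta^2T/(\alpha M))=O(c_1^2)$. Pinsker's inequality gives $\mathbb E_i\Psi_i\le T/50+O(c_1T)\le T/8$.

The assumptions on $\delta$ imply $\alpha T\ge c^{-4}$, so $\eta T\ge16$ for small $c$. The regret is therefore at least $f_1\eta T/(16\delta)$, which is the second term. ∎

## Appendix C: Proof of Theorem 5.1

We hide a small cap behind a flat link, as in the lower bounds for ReLU bandits of Dong et al. (2021).Let $f=0$ and $\delta=c_1T^{-2/(d+4)}$, for a small constant $c_1$. On instance $i$, the cost is $g_i(x)+\xi$, where $g_i(x)=1-k(x,z_i)\in[0,1]$. The noise is
$$
\xi=\begin{cases}-2&\text{with probability }1-\alpha-\delta,\\ \text{uniform on }[-4\delta,0]&\text{with probability }2\delta,\\ 1&\text{with probability }\alpha-\delta.\end{cases}
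$$
Assumptions 2 and 3 hold with $L=1$ and $K=2$. We have $p\ge\alpha-\delta$, with equality at $z_i$, so Assumption 1 holds. Outside the set $B_i=\{g_i<4\delta\}$, we have $p=\alpha+\delta$.

The spectral density is bounded below near the origin, so $1-k(x,z)\ge c'|x-z|^2$ on the cube. We can therefore choose $M=\Omega(\delta^{-d/2})$ points $z_i$ such that the sets $B_i$ are disjoint.

Let $T_i$ count the plays in $B_i$. Under a reference law $\mathbb P_0$, let every indicator be Bernoulli$(\alpha+\delta)$. Some $i$ has $\mathbb E_0T_i\le T/M$. For this $i$, the divergence between the observed histories is $O(\delta^2T/M)=O(c_1^{(d+4)/2})$. For small $c_1$, Pinsker's inequality gives $\mathbb E_iT_i\le T/4$. Hence
$$
\mathbb E_iN(T)\ge(\alpha+\delta)T-2\delta\,\mathbb E_iT_i\ge\alpha T+\delta T/2.\qquad∎
$$
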